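# Small-noise Accuracy Limits and Optimal Routes for Long Doppler-Inertial Transits with Self-calibration

Claude

*Autonomous unpublished manuscript*

An Inertial Measurement Unit (IMU) and a Doppler Velocity Log (DVL) can calibrate each other on a manoeuvring underwater vehicle. This paper determines how accurately such a vehicle can navigate and how it should steer. The DVL scale factor, the misalignment and the inertial biases are unknown and may drift slowly, while the starting point and the depth are known. The results are asymptotic: the noise is small, and the transit is long compared with the response time of the sensors but slow and short on the scale of the Earth. For non-degenerate level periodic routes, we express the local minimax position covariance through the Fourier coefficients of the route. We then find the optimum over all level routes. For a single-thruster vehicle at constant speed, we find it on every course outside an explicit westerly sector, where the error can be made strictly smaller. Over three-dimensional routes with speed at most $V$ and moderate acceleration, the least along-track variance after a distance $D$ is $(3\sqrt3/2)\sigma^2D/V$ to leading order, where $\sigma$ is the DVL noise density. It is approached by a weave $\sqrt3$ times as long as the straight line.

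**1. INTRODUCTION.** A submerged vehicle without acoustic beacons has to find its position by dead reckoning. Errors in the DVL scale factor, the IMU-DVL alignment and the gyroscope biases then cause a drift proportional to distance. These parameters are usually calibrated against an external reference, which may be unavailable and cannot follow their changes during a mission.

Pan and Wu (2016) showed by an observability analysis that suitable constant-attitude and turning segments allow the IMU and DVL to calibrate each other. Related work covers odometers (Wu, 2014), alignment from on-board sensors (Troni and Whitcomb, 2015), observability under particular manoeuvres (Klein and Diamant, 2015) and calibration from assumptions on sway and heave (Yampolsky and Klein, 2026). Observability, however, does not say how much position accuracy is lost by giving up the external reference. Nor does it say how much manoeuvring is worthwhile, since every detour also accumulates noise.

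Existing quantitative work takes other approaches. Jalving et al. (2004) give error budgets for DVL-aided navigation and describe the benefit of survey patterns. Kelly (2004) propagates given odometry errors along a route. Hausman et al. (2017) optimise self-calibration trajectories numerically, and O'Leary et al. (2026) prove a path-length law for localisation against a map. We know of no earlier bound for IMU/DVL self-calibration that holds over routes and estimators and is matched by a construction.

This paper supplies such bounds on the curved, rotating Earth, for small noise and in the long-transit regime defined in Section 2.1. Self-calibration turns out to be a quadratic regression on the spectrum of the route. Fast manoeuvres calibrate the DVL and slow ones calibrate the gyroscopes. With sustained weaving, the position error grows as the square root of distance. The best along-track standard deviation is 1.61 times that of a perfectly calibrated vehicle running straight.

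Several tools are borrowed. We use the velocity error variable of invariant filtering (Barrau and Bonnabel, 2017), parity relations (Chow and Willsky, 1984), frequency-domain input design (Mehra, 1974) and the duality argument of optimal design (Kiefer, 1974).

Section 2 formulates the problem, derives the accuracy formula and optimises the route. Section 3 evaluates the results for a typical sensor suite, and Section 4 concludes. Two supporting lemmas are proved in the Appendix.

## 2. SYSTEM FORMULATION AND ATTAINABLE ACCURACY

2.1. *System Formulation.* Let $\mathbf p$ and $\mathbf v=\dot{\mathbf p}$ be position and velocity in the Earth frame, with $|\mathbf v|\le V$. Let $\mathbf C$ be the body-to-Earth attitude matrix and $\boldsymbol\Omega$ the Earth rate, of magnitude $\Omega$. The gyroscope, accelerometer and DVL outputs are

$$
\begin{aligned}
\boldsymbol\omega^b&=(\mathbf C^T\dot{\mathbf C})^\vee+\mathbf C^T\boldsymbol\Omega+\mathbf b_g,\\
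\mathbf f^b&=\mathbf C^T\big(\dot{\mathbf v}+2\boldsymbol\Omega\times\mathbf v-\mathbf g(\mathbf p)\big)+\mathbf b_a,\\
\mathbf y&=k\,\mathbf C_b^d\,\mathbf C^T\mathbf v,
\end{aligned}\tag{1}
$$

where $(\mathbf a\times)^\vee=\mathbf a$. This is the model of Pan and Wu (2016) written in the Earth frame. It has no lever arm.

Gravity $\mathbf g=-|\mathbf g|\mathbf U$ is a known smooth gradient field. Put $\mathbf K=\partial\mathbf U/\partial\mathbf p$ and let $R$ be the Earth radius. We assume $\|\mathbf K\|\le2/R$, $\|\partial\mathbf K/\partial\mathbf p\|\le4/R^2$, and that the horizontal gradient of $|\mathbf g|$ is at most $2\Omega^2$. The normal gravity of the reference ellipsoid satisfies these bounds. At the starting point, the gravity magnitude is $g$ and the latitude is $L$, with $|L|<90^\circ$.

The outputs are observed on $[0,T]$ in independent Gaussian white noise of positive densities $\varepsilon\sigma_g$, $\varepsilon\sigma_a$ and $\varepsilon\sigma$. Write $\mathbf C_b^d=\exp(\mathbf m\times)$. The ten parameters $(\log k,\mathbf m)$, $\mathbf b_a$ and $\mathbf b_g$ have unknown initial values. They follow independent random walks of densities $\varepsilon d_k$, $\varepsilon d_a$ and $\varepsilon d_g$, which may be zero.

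The navigator knows $\mathbf p(0)$ and the depth history, expressed as the gravity potential along the route. It has no exact knowledge of speed, sideslip or vehicle dynamics. A *scenario* consists of a smooth route $(\mathbf C,\mathbf p)$ and the initial parameters. By rescaling and rotating the DVL output, we take $k=1$ and $\mathbf m=\mathbf0$ in the scenario under study.

A perturbation $h$ consists of an attitude variation $(\boldsymbol\phi\times)\mathbf C$, a position variation $\mathbf q$, and parameter variations $\Delta k,\Delta\mathbf m,\Delta\mathbf b_a,\Delta\mathbf b_g$. Here $\mathbf q$ belongs to the Sobolev space $H^2$, with $\mathbf q(0)=\mathbf0$ and $\mathbf q\cdot\mathbf U=0$. The other variations belong to $H^1$. The first-order output changes, resolved in the Earth frame, are

$$
\begin{aligned}
\mathbf G&=\dot{\boldsymbol\phi}+\boldsymbol\Omega\times\boldsymbol\phi+\mathbf C\Delta\mathbf b_g,\\
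\mathbf F&=\ddot{\mathbf q}+2\boldsymbol\Omega\times\dot{\mathbf q}-\frac{\partial\mathbf g}{\partial\mathbf p}\mathbf q-\boldsymbol\phi\times(\dot{\mathbf v}+2\boldsymbol\Omega\times\mathbf v-\mathbf g)+\mathbf C\Delta\mathbf b_a,\\
\mathbf Y&=\dot{\mathbf q}-\boldsymbol\phi\times\mathbf v+\Delta k\,\mathbf v+(\mathbf C\Delta\mathbf m)\times\mathbf v .
\end{aligned}\tag{2}
$$

From now on $\|\cdot\|$ is the $L^2$ norm in time. The information along $h$ is

$$
I(h)=\|\mathbf G\|^2/\sigma_g^2+\|\mathbf F\|^2/\sigma_a^2+\|\mathbf Y\|^2/\sigma^2+\Pi^2, \tag{3}
$$

where

$$
\Pi^2=(\|\Delta\dot k\|^2+\|\Delta\dot{\mathbf m}\|^2)/d_k^2+\|\Delta\dot{\mathbf b}_a\|^2/d_a^2+\|\Delta\dot{\mathbf b}_g\|^2/d_g^2 .
$$

A variation with zero drift density must be constant. For a horizontal unit vector $\xi$ at the destination, define

$$
\xi\cdot\Sigma\xi=\sup_h\big[2\,\xi\cdot\mathbf q(T)-I(h)\big]=\sup_h\frac{(\xi\cdot\mathbf q(T))^2}{I(h)} . \tag{4}
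$$

The value may be infinite, and $0/0$ is read as zero.

Lemma 1 in the Appendix gives $\Sigma$ its meaning for the nonlinear system. As $\varepsilon\to0$, no estimator improves on the mean square error given by $\varepsilon^2\Sigma$ throughout a neighbourhood of the scenario. On level routes where $I$ is non-degenerate, one estimator attains it throughout a fixed neighbourhood. It remains to compute $\Sigma$ and minimise it over routes.

The sensors define a time scale and two dimensionless ratios,

$$
\tau=\sqrt{\frac{\sigma}{g\sigma_g}},\qquad n=\frac{\sigma_a\tau}{\sigma},\qquad \eta=\frac{V\sigma_g}{\sigma\Omega\cos L}. \tag{5}
$$

The *long-transit regime* is that in which

$$
\delta=\frac\tau T+(1+\Omega T)\Big(\Omega\tau+\frac V{\Omega R}\Big)+\frac{\max|\dot{\mathbf v}|}{g}+\tau\Big(\frac{Vd_k}{\sigma}+\frac{d_a}{\sigma_a}+\frac{d_g}{\sigma_g}\Big) \tag{6}
$$

is small. The product $\Omega T$ may be small or large. All estimates below hold for sufficiently small $\delta$. Unless stated otherwise, the threshold and the constants in $O(\cdot)$ depend only on $n$, $\eta$ and $L$.

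In the derivations we choose units with $\sigma=\tau=1$ and put $\mu=\Omega\cos L$. Then $\sigma_g=1/g$, $\sigma_a=n$ and $V/g=\eta\mu$. Each of the following is $O(\delta)$:

$$
\frac1T,\quad \Omega,\quad \Omega^2T,\quad \frac Vg,\quad \frac{|\dot{\mathbf v}|}g,\quad \frac{VT}R,\quad \frac V{\Omega R},\quad \frac gR(1+\Omega T). \tag{7}
$$

2.2. *Reduced Error Equations.* Call a route *level* if its depth is constant and its third body axis is $\mathbf U$. A subscript $H$ denotes the horizontal part of a vector. We identify horizontal vectors with complex numbers, east being real and north imaginary. Thus $\mathbf U\times$ is multiplication by $i$, and $a\cdot b=\operatorname{Re}(ab^*)$. The local frame turns at a rate $O(V/R)$, so Earth-frame and componentwise derivatives differ by $O(V/R)$ times the vector.

A level route is described by its normalised velocity $u=\mathbf v/V$ and the direction $z$ of its first body axis. We have $|u|\le1$ and $|z|=1$. Introduce

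$$
\begin{gathered}
e=(\dot{\mathbf q}-\boldsymbol\phi\times\mathbf v)_H,\qquad s=g(\mathbf U\times\boldsymbol\phi+\mathbf K\mathbf q),\qquad w=g\mu\,\boldsymbol\phi\cdot\mathbf U,\\
\kappa=V(\Delta k+i\Delta m_3),\qquad \alpha=\Delta b_{a1}+i\Delta b_{a2},\qquad \beta=ig(\Delta b_{g1}+i\Delta b_{g2}),\\
c=g\Delta b_{g3},\qquad \gamma=\dot w/\mu+c .
\end{gathered}\tag{8}
$$

The variables $e,s,w$ represent velocity, tilt and heading errors. Write $\theta=(\kappa,\alpha,\beta)$ and

$$X^2=\|e\|^2+\|s\|^2+\|w\|^2+\|\gamma\|^2+\Pi^2 .$$

A term is *negligible* if its norm is $O(\delta X)$.

Differentiating $\mathbf q\cdot\mathbf U=0$ and $\mathbf g=-|\mathbf g|\mathbf U$ gives the exact identities

$$
\begin{gathered}
\dot{\mathbf q}-\boldsymbol\phi\times\mathbf v=e-\frac{s\cdot\mathbf v}{g}\mathbf U,\qquad (\dot{\mathbf q})_H=e+i\eta wu,\\
\boldsymbol\phi\times\mathbf g-\frac{\partial\mathbf g}{\partial\mathbf p}\mathbf q=\frac{|\mathbf g|}{g}s+(\nabla|\mathbf g|\cdot\mathbf q)\mathbf U .
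\end{gathered}\tag{9}
$$

Hence $\max|\mathbf q|=O(\sqrt TX)$, $\|\mathbf q\|=O(TX)$ and $\|\dot{\mathbf q}\|=O(X)$. Integrating componentwise,

$$
\mathbf q(T)=\int_0^T(e+i\eta wu)\,dt+O(\delta\sqrt TX). \tag{10}
$$

Since $|\boldsymbol\phi_H|\le|s|/g+2|\mathbf q|/R$, Equation (7) shows that $g\Omega\boldsymbol\phi_H$ is negligible. Equation (6) and Lemma 2(b) give

$$
\|\dot\theta\|+\|\dot c\|=O(\delta\Pi),\qquad \|\dot w\|=O(\delta X). \tag{11}
$$

For the gyroscopes, Equation (2) becomes

$$
\begin{aligned}
g\mathbf U\times\mathbf G&=\dot s+\frac w\mu\boldsymbol\Omega_H+\beta z-\Big[g\frac{d(\mathbf K\mathbf q)}{dt}+g\dot{\mathbf U}\times\boldsymbol\phi+g(\boldsymbol\Omega\cdot\mathbf U)\boldsymbol\phi_H\Big],\\
g\mathbf G\cdot\mathbf U&=\gamma+\big[g(\boldsymbol\Omega\times\boldsymbol\phi_H)\cdot\mathbf U-g\boldsymbol\phi_H\cdot\dot{\mathbf U}\big].
\end{aligned}
$$

Both brackets are negligible, by Equation (7) and $|\dot{\mathbf U}|\le2V/R$. Also $\boldsymbol\Omega_H/\mu=i+O(\delta)$.

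For the accelerometers,

$$
\begin{aligned}
\mathbf F={}&\frac d{dt}\Big(e-\frac{s\cdot\mathbf v}{g}\mathbf U\Big)+\dot{\boldsymbol\phi}\times\mathbf v+\frac{|\mathbf g|}{g}s+\mathbf C\Delta\mathbf b_a\\
&+\big[2\boldsymbol\Omega\times\dot{\mathbf q}-2\boldsymbol\phi\times(\boldsymbol\Omega\times\mathbf v)+(\nabla|\mathbf g|\cdot\mathbf q)\mathbf U\big].
\end{aligned}
$$

The bracket is negligible and $|\mathbf g|/g=1+O(\delta)$. Up to negligible terms, $\dot{\boldsymbol\phi}\times\mathbf v$ has horizontal part $i\eta\dot wu$ and vertical part $\dot s\cdot\mathbf v/g$. The former is negligible by Equation (11). The latter cancels the term in $\dot s$ from the derivative. The remaining terms in the derivative of $(s\cdot\mathbf v/g)\mathbf U$ are negligible. Thus, up to negligible terms,

$$
\mathbf F=\dot e+s+\alpha z+\Delta b_{a3}\mathbf U,\qquad
\mathbf Y=e+\kappa u+\big(((\mathbf C\Delta\mathbf m)\times\mathbf v)\cdot\mathbf U\big)\mathbf U .
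$$

Define the reduced outputs and their information by

$$
\begin{gathered}
Y_0=e+\kappa u,\qquad F_0=\dot e+s+\alpha z,\qquad G_0=\dot s+iw+\beta z,\\
I_0=\|Y_0\|^2+\|F_0\|^2/n^2+\|G_0\|^2+\|\gamma\|^2+\Pi^2 .
\end{gathered}\tag{12}
$$

We have shown that

$$
\begin{aligned}
\sqrt I&\ge\sqrt{I_0}-O(\delta X)&&\text{for every }h,\\
\sqrt I&\le\sqrt{I_0}+O(\delta X)&&\text{if }\Delta b_{a3}=\Delta m_1=\Delta m_2=0 .
\end{aligned}\tag{13}
$$

Conversely, any $e,s,w\in H^1$ arise from a perturbation. Solve the linear equation $(\dot{\mathbf q})_H=e+i\eta wu$ for a horizontal $\mathbf q$ with $\mathbf q(0)=\mathbf0$, and recover $\boldsymbol\phi$ from Equation (8).

2.3. *Accuracy Analysis.* Expand $u=\sum u_\nu e^{i\nu t}$ and $z=\sum z_\nu e^{i\nu t}$ in Fourier series on $[0,T]$. In physical units, $\nu$ is the angular frequency multiplied by $\tau$.

The combination $G_0-\dot F_0+\ddot Y_0$ eliminates $e$ and $s$. This leads us to define, for constant $\theta\in\mathbb C^3$,

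$$
\begin{gathered}
P_\nu(\theta)=(\beta-i\nu\alpha)z_\nu-\nu^2\kappa u_\nu,\qquad \Gamma(\nu)=1+n^2\nu^2+\nu^4,\\
Q(\theta)=\big(\operatorname{Re}(\beta z_0)\big)^2+\sum_{\nu\ne0}\frac{|P_\nu(\theta)|^2}{\Gamma(\nu)},\qquad
\ell(\theta)=u_0\big(\kappa+i\eta\operatorname{Im}(\beta z_0)\big),\\
S(\xi,\theta)=1+\eta^2(\xi\cdot iu_0)^2+2\,\xi\cdot\ell(\theta)-Q(\theta).
\end{gathered}\tag{14}
$$

For constants $\Theta=(e_0,w_0,\theta)$, put

$$a=e_0+\kappa u_0,\qquad r=w_0+\operatorname{Im}(\beta z_0),\qquad \widetilde Q(\Theta)=|a|^2+r^2+Q(\theta).$$

Then $e_0+i\eta w_0u_0=a+i\eta ru_0-\ell(\theta)$. Completing squares in $a$ and $r$ gives

$$
\max_{e_0,w_0}\big[2\,\xi\cdot(e_0+i\eta w_0u_0)-\widetilde Q(\Theta)\big]=S(\xi,-\theta). \tag{15}
$$

We also associate with $\Theta$ the coefficients $f_0=iw_0+\beta z_0$ and $f_\nu=P_\nu(\theta)/\Gamma(\nu)$ for $\nu\ne0$.

*Lower bound.* Take any level route and any $\Theta$. Hold $\theta$ and $w=w_0$ constant, and set the remaining parameter variations to zero. Give $e$ the mean $e_0$ and $s$ the mean $-\alpha z_0$. For $\nu\ne0$ choose

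$$e_\nu=-\nu^2f_\nu-\kappa u_\nu,\qquad s_\nu=in^2\nu f_\nu-i\nu e_\nu-\alpha z_\nu .$$

Substitution gives $i\nu s_\nu=f_\nu-\beta z_\nu$. We bound $s_\nu$ by this identity when $|\nu|\ge1$ and by its definition otherwise. It follows that $e_\nu,s_\nu,\nu e_\nu,\nu s_\nu$ are all $O\big(|\theta|(|u_\nu|+|z_\nu|)\big)$. Hence $e,s\in H^1$ and $X=O(\sqrt T|\Theta|)$, uniformly over routes.

The coefficients of $(Y_0,F_0,G_0)$ are $(-\nu^2,in^2\nu,1)f_\nu$ for $\nu\neq0$, and $(a,0,f_0)$ for $\nu=0$. Therefore $I_0=T\widetilde Q(\Theta)$. Insert this perturbation in Equation (4), use Equations (10), (13) and (15), and replace $\theta$ by $-\theta$. In physical units the result is

$$
\xi\cdot\Sigma\xi\ge\sigma^2T\big[S(\xi,\theta)-O(\delta)(1+|\theta|^2)\big]. \tag{16}
$$

*Upper bound.* A *pattern* is a fixed smooth periodic pair $(u,z)$, regarded as a function of $t/\tau$. It is *regular* if $Q$ is positive definite. Suppose that the route consists of whole periods of a regular pattern. In this part, constants may also depend on the pattern.

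Take any perturbation and any interval made of whole periods, of length $T'\ge1/\delta$. For the moment, evaluate $X$ and $I_0$ on this interval, where Equation (11) still holds. Let $\Theta$ be the vector of means of $(e,w,\theta)$. Form $a$ and the periodic function $f=\sum f_\nu e^{i\nu t}$ from $\Theta$. The function $f$ and its first two derivatives are $O(|\Theta|)$.

Choose a cut-off $\chi$ with bounded first and second derivatives. It vanishes near both ends and equals one at distance at least one from them. Put $\tilde f=\chi f$. Integration by parts gives

$$
\begin{aligned}
&\int\big[G_0\cdot\tilde f+F_0\cdot\dot{\tilde f}+Y_0\cdot(\ddot{\tilde f}+a)\big]dt\\
&\qquad=\int\big[(iw+\beta z)\cdot\tilde f+\alpha z\cdot\dot{\tilde f}+\kappa u\cdot\ddot{\tilde f}+(e+\kappa u)\cdot a\big]dt .
\end{aligned}
$$

On the right, remove the cut-off and replace $w,\theta$ by their means. By Lemma 2(c) and Equation (11), the error is $O(|\Theta|^2+\delta\sqrt{T'}|\Theta|X)$. By Parseval's identity, what remains is $T'\widetilde Q(\Theta)$.

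By the Cauchy-Schwarz inequality, the left side is at most

$$
\sqrt{I_0}\,\big(\|\tilde f\|^2+n^2\|\dot{\tilde f}\|^2+\|\ddot{\tilde f}+a\|^2\big)^{1/2}
=\sqrt{I_0}\,\big(T'\widetilde Q(\Theta)+O(|\Theta|^2)\big)^{1/2}.
$$

Regularity gives $|\Theta|^2=O(\widetilde Q(\Theta))$. Since $1/T'\le\delta$, we obtain

$$
\sqrt{T'\widetilde Q(\Theta)}\le(1+O(\delta))\sqrt{I_0}+O(\delta X). \tag{17}
$$

Next divide $[0,T]$ into blocks of whole periods with lengths between $1/\delta$ and $4/\delta$. On each block, Equations (11) and (17) give

$$\|\theta\|\le\sqrt{T'}|\Theta|+T'\|\dot\theta\|=O(\sqrt{I_0}+\delta X).$$

By Equation (12), the same bound holds for $\|e\|$, $\|\dot e+s\|$ and $\|\dot s+iw\|$. Lemma 2(a) then yields $X=O(\sqrt{I_0}+\delta X)$. Absorbing the last term and summing squares over the blocks gives

$$X=O(\sqrt{I_0})\quad\text{on }[0,T]. \tag{18}$$

Let $S_*=\max_\theta S(\xi,\theta)$, and now take means over $[0,T]$. Equation (10), Lemma 2(c) and Equation (15) imply

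$$
|\xi\cdot\mathbf q(T)|\le\sqrt{TS_*}\sqrt{T\widetilde Q(\Theta)}+O(\delta\sqrt TX).
$$

By Equations (17), (18) and (13), this is at most $\sqrt T(\sqrt{S_*}+O(\delta))\sqrt I$. The upper bound thus matches Equation (16).

*Non-degeneracy.* If $I(h)=0$, Equations (13) and (18) give $X=I_0=0$. Then $\mathbf q,\boldsymbol\phi,\theta,c$ vanish and the other variations are constant. The vertical channels give $\Delta b_{a3}=0$, and they force $\Delta\mathbf m$ to be parallel to the body velocity at all times. So $h=0$ if the body velocity takes two independent directions, or if the misalignment angle about its single direction is known.

We have proved the following.

*Theorem 1 (Accuracy Formula)*: In the long-transit regime, Equation (16) holds for every level route and every $\theta$, with a constant independent of the route. If the route consists of whole periods of a regular pattern, then

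$$
\xi\cdot\Sigma\xi=\sigma^2T\Big[1+\eta^2(\xi\cdot iu_0)^2+\max_\theta\big(2\,\xi\cdot\ell(\theta)-Q(\theta)\big)+O(\delta)\Big], \tag{19}
$$

with a constant that also depends on the pattern. On such a route, the local estimator of Lemma 1(b) attains $\Sigma$ as $\varepsilon\to0$, provided that the body velocity takes two independent directions or the misalignment angle about its single direction is known.

*Remark 1*: If all parameters are known, the same proof with $\theta=0$ applies to any pattern and gives the first two terms of Equation (19). They represent DVL noise and gyrocompass noise. The third term is the cost of self-calibration. Computing it requires only the inversion of a real $6\times6$ matrix.

*Remark 2*: The fractions $1/\Gamma$, $n^2\nu^2/\Gamma$ and $\nu^4/\Gamma$ measure how efficiently a manoeuvre at frequency $\nu$ calibrates the gyroscopes, the accelerometers and the DVL. They sum to one, so no single frequency is fully efficient for two sensors.

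*Remark 3*: We model a single-thruster vehicle at constant speed by $u=z$. Then $P_\nu$ is $z_\nu$ times a quadratic polynomial in $\nu$, so three non-zero frequencies make the pattern regular. A trigonometric polynomial of modulus one is a single exponential, as the top frequency of $|z|^2$ shows. Hence every such pattern is regular except the straight line and the steady circle. No constant-attitude segment is needed.

*Remark 4*: When $u=z$, the angle that Theorem 1 requires to be known is the one that Pan and Wu (2016) found to be inestimable. An arbitrarily small varying sideslip removes this requirement. It changes the leading term of Equation (19) arbitrarily little, because $Q$ and $\ell$ depend continuously on $(u,z)$.

2.4. *Derived Optimal Routes.* Fix $u_0=\rho e^{i\vartheta}$ with $0<\rho<1$. The course $\vartheta$ is measured anticlockwise from east, and the distance made good is $VT(\rho+O(\delta))$. At constant speed, $1/\rho$ is therefore the ratio of path length to distance, to leading order. Parseval's identity gives

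$$\sum_{\nu\ne0}|u_\nu|^2\le1-\rho^2 . \tag{20}$$

We minimise $\operatorname{tr}\Sigma$, the sum over $\xi=1$ and $\xi=i$. The first two terms of $S$ contribute $2+\eta^2\rho^2$ to this sum.

*Free heading.* Take $\alpha=\beta=0$ and $\kappa=\xi e^{-i\vartheta}\rho/(1-\rho^2)$. By Equation (20), $2\xi\cdot\ell-Q\ge\rho^2/(1-\rho^2)$. Equation (16) then bounds $\operatorname{tr}\Sigma/(\sigma^2T)$ from below, up to $O(\delta)$, by

$$E_1(\rho)=\frac2{1-\rho^2}+\eta^2\rho^2 . \tag{21}$$

For the converse, recall that $e^{iA\cos t}=\sum_j i^jJ_j(A)e^{ijt}$, where the Bessel function $J_0$ decreases from one to zero on an initial interval. Choose

$$u=e^{i(\vartheta+A\cos Nt)},\qquad z=e^{iA'\cos t},\qquad J_0(A)=\rho,\quad J_0(A')=0 .$$

As the integer $N$ grows, the cross terms in $Q$ between $\kappa$ and $(\alpha,\beta)$ are $O(|\theta|^2/N)$. So $Q$ tends to $(1-\rho^2)|\kappa|^2$ plus a positive definite form in $(\alpha,\beta)$. Since $z_0=0$, we have $\ell=u_0\kappa$. The pattern is regular for large $N$, and its leading term tends to $E_1$.

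*Single thruster.* Now let $u=z$. Put $\kappa'=\kappa e^{i\vartheta}$, $\beta'=\beta e^{i\vartheta}$ and $\zeta=\eta\rho$. For $\alpha=0$,

$$
\ell=\rho\big(\kappa'+i\zeta e^{i\vartheta}\operatorname{Im}\beta'\big),\qquad
Q=\rho^2(\operatorname{Re}\beta')^2+\sum_{\nu\ne0}|z_\nu|^2\frac{|\beta'-\nu^2\kappa'|^2}{\Gamma(\nu)} .
$$

With $\lambda=\rho(\sqrt2+\zeta)/\big(\sqrt2(1-\rho^2)\big)$, take

$$
(\kappa',\beta')=\lambda(1,-i\sqrt2\sin\vartheta)\ \text{ for }\xi=1,\qquad
(\kappa',\beta')=\lambda(i,\,i\sqrt2\cos\vartheta)\ \text{ for }\xi=i . \tag{22}
$$

The two values of $\xi\cdot\ell$ sum to $\rho\lambda(2+\sqrt2\zeta)$. The two values of $Q$ sum to $2\lambda^2\sum_{\nu\ne0}|z_\nu|^2\Psi(\nu)$, where

$$
\Psi(\nu)=\frac{1-\sqrt2\,\nu^2\cos\vartheta+\nu^4}{1+n^2\nu^2+\nu^4}. \tag{23}
$$

If $\cos\vartheta\ge-n^2/\sqrt2$, then $\Psi\le1$ at every frequency. Equations (16) and (20) then give the lower bound

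$$
E_2(\rho)=2+\eta^2\rho^2+\frac{\rho^2}{1-\rho^2}\big(\sqrt2+\eta\rho\big)^2 . \tag{24}
$$

To approach it, consider

$$
u=z=\exp\big[i\big(\vartheta+A_1\cos(t/N)+A_2\cos t+A_3\cos Nt\big)\big]. \tag{25}
$$

Here $\rho_j=J_0(A_j)$, $\rho_1\rho_2\rho_3=\rho$, and $0<\rho_1,\rho_3<1$. This pattern is regular by Remark 3. Since $z_\nu=z_{-\nu}$, the parameter $\alpha$ decouples in $Q$, and its maximising value is zero.

The three Bessel series converge absolutely. For large $N$, any fixed finite set of index triples gives distinct frequencies $j_1/N+j_2+j_3N$. Hence $z_0\to\rho e^{i\vartheta}$, and vanishing corrections to $A_1$ and the constant phase make the mean exact. The weights $|z_\nu|^2$, $\nu\ne0$, converge to the following masses:

- $m_0=\rho_2^2\rho_3^2-\rho^2$ at frequency zero;
- $\rho_3^2J_j(A_2)^2$ at each integer $j\ne0$;
- $m_\infty=1-\rho_3^2$ at infinity.

First set $A_2=0$, and choose $A_1$ and $A_3$ so that

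$$
m_\infty=(1-\rho^2)\frac{\sqrt2}{\sqrt2+\zeta},\qquad m_0=(1-\rho^2)\frac{\zeta}{\sqrt2+\zeta}. \tag{26}
$$

The limiting form $\rho^2(\operatorname{Re}\beta')^2+m_0|\beta'|^2+m_\infty|\kappa'|^2$ is positive definite, so the maxima in Equation (19) converge. Their limiting sum is $\rho^2(2/m_\infty+\zeta^2/m_0)$, which is the last term of Equation (24). The maximisers are exactly those of Equation (22).

Finally, suppose that $\cos\vartheta<-n^2/\sqrt2$. Increase $A_2$ slightly while holding $\rho$ and $\rho_3$ fixed. This transfers a small mass $m$ from frequency zero to $\pm1$, with only $O(m^2)$ going elsewhere. Differentiating at the unique maximisers shows that the limiting sum changes by

$$-2\lambda^2\big(\Psi(1)-1\big)m+O(m^2).$$

This is negative for small $m$, because $\Psi(1)>1$. The conclusions are as follows.

*Theorem 2 (Optimal Level Routes)*: Consider level routes in the long-transit regime with $u_0=\rho e^{i\vartheta}$, for fixed $0<\rho<1$.

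(a) Every such route has $\operatorname{tr}\Sigma\ge\sigma^2T(E_1-O(\delta))$. There are regular patterns whose leading term is arbitrarily close to $\sigma^2TE_1$.

(b) Suppose that $u=z$ and $\cos\vartheta\ge-n^2/\sqrt2$. Every such route has $\operatorname{tr}\Sigma\ge\sigma^2T(E_2-O(\delta))$. A slow weave superposed on a fast one brings the leading term arbitrarily close to $\sigma^2TE_2$.

(c) If $\cos\vartheta<-n^2/\sqrt2$, some regular pattern with $u=z$ has a leading term strictly below $\sigma^2TE_2$.

The constants in the lower bounds depend only on $n,\eta,L,\rho$.

*Remark 5*: Thus $E_2$ is the best value that a constant-speed single-thruster vehicle can guarantee on every course. It can do better going west, provided that $n^2<\sqrt2$. A weave at intermediate frequency correlates the errors in DVL yaw and gyroscope bias. Their effects on position add on an easterly course and partly cancel on a westerly one. We do not determine the exact optimum in case (c), which lies between $E_1$ and $E_2$.

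2.5. *Three-dimensional Manoeuvres.* Diving and rolling improve observability, so they might be expected to beat a level weave. We show that they cannot do so for the along-track error.

Take any smooth route with $|\mathbf v|\le V$. For a horizontal unit vector $\xi$ at the destination, put

$$D=\xi\cdot(\mathbf p(T)-\mathbf p(0)),\qquad \rho=\frac D{VT},\qquad \delta'=\delta+\frac{\tau T\max|\dot{\mathbf v}|}{R}.$$

Let $b=\sqrt3/2$ and $a=1+b\rho$. Choose the perturbation

$$
\mathbf q=a\,t\,\big(\xi-(\xi\cdot\mathbf U)\mathbf U\big),\qquad \boldsymbol\phi=\mathbf U\times\mathbf K\mathbf q,\qquad \Delta k=-b/V, \tag{27}
$$

with no other parameter variation. It is a steady extra velocity, partly concealed by a change of scale factor.

Along the route $|\xi\cdot\mathbf U|=O(VT/R)$. Differentiation therefore gives

$$\dot{\mathbf q}=a\xi+O(\delta),\qquad \ddot{\mathbf q}=O(\delta'),\qquad \boldsymbol\phi=O(T/R),\qquad \dot{\boldsymbol\phi}=O(1/R).$$

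The last identity in Equation (9) holds on any route, and here $s=0$. Equations (2) and (7) now give, pointwise,

$$g\mathbf G=O(\delta),\qquad \mathbf F=O(\delta'),\qquad \mathbf Y=a\xi-b\mathbf v/V+O(\delta).$$

Hence $I\le T(a^2-2ab\rho+b^2+O(\delta'))$, while $\xi\cdot\mathbf q(T)=aT$. The supremum in Equation (4) is therefore at least $T(a^2-b^2-O(\delta'))$, and

$$a^2-b^2=\frac{3\sqrt3}2\rho+\frac34\Big(\rho-\frac1{\sqrt3}\Big)^2 .$$

For the converse, take $\rho=1/\sqrt3$ and $\xi=e^{i\vartheta}$ in Section 2.4. The free-heading patterns make the leading term of the bracket in Equation (19) tend to $1/(1-\rho^2)=3/2$. The patterns of Equation (25) with $A_2=0$ give $1+\rho^2/m_\infty$ as $N\to\infty$, and this also tends to $3/2$ as $m_0\to0$. For a fixed pattern, $\delta'=O(\delta)$ and $T=(\sqrt3+O(\delta))D/V$. This proves the last result.

*Theorem 3 (The $\sqrt3$ Law)*: For every smooth three-dimensional route with speed at most $V$ and sufficiently small $\delta'$,

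$$
\xi\cdot\Sigma\xi\ \ge\ \frac{3\sqrt3}{2}\,\frac{\sigma^2D}{V}+\sigma^2T\left[\frac34\Big(\frac D{VT}-\frac1{\sqrt3}\Big)^2-O(\delta')\right]. \tag{28}
$$

The constant $3\sqrt3/2$ is sharp as $\delta'\to0$. It is approached by level constant-speed patterns with path length asymptotic to $\sqrt3D$, including patterns with $u=z$.

*Remark 6*: A perfectly calibrated straight run has along-track variance $\sigma^2D/V$ to leading order. The least cost of self-calibration is therefore a factor $(3\sqrt3/2)^{1/2}\approx1.61$ in standard deviation, independently of $n$, $\eta$ and the course. The squared term in Equation (28) shows that the detour is necessary for a constant-speed vehicle. A brief calibration manoeuvre followed by a straight run cannot be optimal.

*Remark 7*: When the scale factor drifts, continued self-calibration can outperform a perfect initial calibration. On a straight run at speed $V$, replace $at$ by $t^2/(2T)$ and $b$ by $t/T$ in Equation (27). The initial parameters are then unperturbed. All normalised output changes are $O(\delta)$, and $\Pi^2=1/(V^2d_k^2T)$ in the units of the derivation. Thus, even with exact initial parameters,

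$$\xi\cdot\Sigma\xi\ge\frac{\sigma^2T/4}{(\sigma/(Vd_kT))^2+O(\delta^2)} .$$

If $Vd_kT\gg\sigma$ and $\delta$ is small, this far exceeds the variance of the weave.

**3. NUMERICAL EXAMPLE.** We evaluate the leading terms for the sensors simulated by Pan and Wu (2016). The gyroscope noise is $0.1^\circ/\mathrm h/\sqrt{\mathrm{Hz}}$, the accelerometer noise is $10\,\mu g/\sqrt{\mathrm{Hz}}$ and the DVL noise is 2 cm/s. We assume a DVL rate of 1 Hz, $V=2$ m/s, $L=30^\circ$ and $D=50$ km.

These values give $\tau\approx65$ s, $n\approx0.32$ and $\eta\approx0.77$. A weave is fast or slow according to whether its period is well below or well above $2\pi\tau\approx7$ minutes. Theorem 2(b) covers all easterly courses and those up to about $4^\circ$ west of the meridian. The optimal horizontal errors in Table 1 follow by minimising $(\sigma^2D/V)E_j(\rho)/\rho$.

Table 1. Leading-order Root Mean Square Errors after 50 km.

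| Case | Path length / distance | Error |
|---|---|---|
| Known parameters, straight run, along-track | 1 | 3.2 m |
| Self-calibration, best along-track | 1.73 | 5.1 m |
| Known parameters, straight run, horizontal | 1 | 5.1 m |
| Self-calibration, free heading, horizontal | 1.77 | 7.4 m |
| Self-calibration, single thruster, easterly course, horizontal | 2.1 | 8.0 m |

In the last row, Equation (26) assigns about 80% of the manoeuvre power to the fast weave. The heading amplitudes are about $75^\circ$ for the fast weave and $57^\circ$ for the slow one.

The first two terms of $\delta$ total about 0.05 here. The remainder constants have not been evaluated, so the table contains asymptotic values. It does not report simulations or certified errors for a particular mission.

**4. CONCLUSIONS.** This paper has quantified IMU/DVL self-calibration for small noise and long transits, with known starting point and depth. The position covariance of a regular level pattern is an explicit function of its spectrum, and slow parameter drift does not change the leading term. We obtained matching bounds for the horizontal error over level routes and for the along-track error over three-dimensional routes. The latter optimum calls for a path $\sqrt3$ times the distance made good.

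The attaining estimator needs an initial description of the scenario, accurate to a fixed tolerance that does not shrink with the noise. The optimal constants are approached as the weave frequencies separate. The exact single-thruster optimum on westerly courses remains open, as do the effects of a turn-rate limit and an unknown lever arm.

## REFERENCES

Barrau, A. and Bonnabel, S. (2017). The invariant extended Kalman filter as a stable observer. *IEEE Transactions on Automatic Control*, **62**, 1797-1812.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, **10**, 647-671.

Chow, E. Y. and Willsky, A. S. (1984). Analytical redundancy and the design of robust failure detection systems. *IEEE Transactions on Automatic Control*, **29**, 603-614.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59-79.

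Hausman, K., Preiss, J., Sukhatme, G. S. and Weiss, S. (2017). Observability-aware trajectory optimization for self-calibration with application to UAVs. *IEEE Robotics and Automation Letters*, **2**, 1770-1777.

Jalving, B., Gade, K., Svartveit, K., Willumsen, A. and Sørhagen, R. (2004). DVL velocity aiding in the HUGIN 1000 integrated inertial navigation system. *Modeling, Identification and Control*, **25**, 223-236.

Kelly, A. (2004). Linearized error propagation in odometry. *International Journal of Robotics Research*, **23**, 179-218.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, **2**, 849-879.

Klein, I. and Diamant, R. (2015). Observability analysis of DVL/PS aided INS for a maneuvering AUV. *Sensors*, **15**, 26818-26837.

Mehra, R. K. (1974). Optimal input signals for parameter estimation in dynamic systems: survey and new results. *IEEE Transactions on Automatic Control*, **19**, 753-768.

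Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, **1738**, Springer.

O'Leary, J., Moran, B., Li, W., Greentree, A. D. and Kealy, A. (2026). A cubic Cramér-Rao path-length law for scalar-map localisation. arXiv:2611.36872.

Pan, X. and Wu, Y. (2016). Underwater Doppler navigation with self-calibration. *The Journal of Navigation*, **69**, 295-312. arXiv:1509.02054.

Troni, G. and Whitcomb, L. L. (2015). Advances in in situ alignment calibration of Doppler and high/low-end attitude sensors for underwater vehicle navigation: theory and experimental evaluation. *Journal of Field Robotics*, **32**, 655-674.

Wu, Y. (2014). Versatile land navigation using inertial sensors and odometry: self-calibration, in-motion alignment and positioning. arXiv:1409.1078.

Yampolsky, Z. and Klein, I. (2026). Information-aided DVL calibration. arXiv:2606.31216.

## APPENDIX

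The first lemma adapts standard methods: the van Trees inequality (Gill and Levit, 1995) and one-step estimation with split observations (Bickel, 1982; Nemirovski, 2000). Neighbourhoods are taken in the $C^3$ topology, among scenarios with the given starting point and depth history. A known parameter is omitted from both the scenario and the perturbations.

*Lemma 1*: Let $x_0$ be a scenario.

(a) For every neighbourhood of $x_0$ and every family of estimators $\hat{\mathbf p}_\varepsilon$,

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\sup_x\mathbb E_x|\hat{\mathbf p}_\varepsilon-\mathbf p(T)|^2\ge\operatorname{tr}\Sigma(x_0).$$

The corresponding bound holds for each horizontal component.

(b) Suppose that the route of $x_0$ is level and $I(h)=0$ only for $h=0$. There are a neighbourhood independent of $\varepsilon$ and a randomised estimator whose mean square error matrix, divided by $\varepsilon^2$, converges to $\Sigma(x)$ uniformly in that neighbourhood. The matrix $\Sigma(x)$ is continuous there.

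*Proof.* Let $\Phi(x)\in L^2$ be the outputs of Equation (1) without drift, divided by $\sigma_g$, $\sigma_a$ and $\sigma$. Let $B$ be the standard Brownian motion driving the parameters. The record is

$$Z=\Phi(x)+\varepsilon\mathcal N(x)B+\varepsilon W+O(\varepsilon^2).$$

Here $W$ is standard white noise, and $\mathcal N(x)$ is multiplication by the output sensitivities times the drift densities. The remainder is bounded in every moment of its $L^2$ norm.

(a) The van Trees inequality concerns a regular one-parameter family and a smooth compactly supported prior. It bounds the mean square error for a function of the parameter from below by the square of its mean derivative, divided by the sum of the mean Fisher information and the information of the prior.

Take smooth perturbations $h_1,h_2$ for the two horizontal axes $\xi_1,\xi_2$. Let $\mathbf d_j$ be the parameter variation in $h_j$, less its initial value and divided by the drift densities. Realise the route and initial-value variations by a smooth family of scenarios indexed by $(r_1,r_2)$. The depth is preserved by projecting onto the level surfaces. Give $(r_1,r_2)$ a smooth product prior of width $\sqrt\varepsilon$ and information $O(1/\varepsilon)$.

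Reveal $B'=B-(r_1\mathbf d_1+r_2\mathbf d_2)/\varepsilon$ to the estimator, which can only help it. The Fisher information of $B'$ for $r_j$ is $\|\dot{\mathbf d}_j\|^2/\varepsilon^2$. That of $Z$ given $B'$ supplies the first three terms of Equation (3), so the total is $\varepsilon^{-2}(I(h_j)+o(1))$.

Apply the inequality in $r_j$ with the other coordinate fixed. The normalised Bayes risk of component $j$ is at least $(\xi_j\cdot\mathbf q_j(T))^2/I(h_j)$ in the limit. Add the two bounds and use the density of smooth perturbations.

(b) Near a level route, the depth constraint expresses the third accelerometer output as an affine function of the other two, with coefficients smooth in the state. A scenario is therefore determined by finitely many initial values and five $L^2$ inputs: three gyroscope outputs and two accelerometer outputs.

The state equation is affine in these inputs. By the implicit function theorem, $\Phi$ and $\mathbf p_T(x)=\mathbf p(T)$ are smooth on a small ball in these coordinates. The derivative $D\Phi(x_0)$ is injective by hypothesis. It reproduces the five inputs, and the remaining coordinates are finite in number, so it is bounded below. On a smaller closed ball, $\Phi$ is bi-Lipschitz and both maps have bounded second derivatives.

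For $\mathbf d(0)=\mathbf0$, define

$$\mathcal A(\Delta x,\dot{\mathbf d})=(D\Phi\,\Delta x+\mathcal N\mathbf d,\ \dot{\mathbf d}).$$

This operator is bounded below and $I=\|\mathcal A\,\cdot\|^2$. Put

$$(\Lambda,\Lambda')=(D\mathbf p_T,0)(\mathcal A^*\mathcal A)^{-1}\mathcal A^* .$$

These operators are continuous in $x$ and satisfy

$$\Lambda D\Phi=D\mathbf p_T,\qquad \Lambda\mathcal N\mathbf d=-\Lambda'\dot{\mathbf d},\qquad \Lambda\Lambda^*+\Lambda'\Lambda'^*=\Sigma .$$

Consequently $\Lambda(W+\mathcal NB)$ has covariance $\Sigma$.

Generate an independent white noise $W'$ and set $Z_1=Z+\varepsilon^{7/8}W'$ and $Z_2=Z-\varepsilon^{9/8}W'$. The white noises in these two records are independent.

Let $\mathcal K$ be the part of the ball on which $\|\Phi(x)\|_{H^1}\le\|\Phi(x_0)\|_{H^1}+1$. It is compact and contains a $C^3$ neighbourhood of $x_0$. Truncate the cosine series of $Z_1$ after $M=\lceil\varepsilon^{-7/12}\rceil$ terms. On $\mathcal K$, this estimates $\Phi(x)$ with error

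$$O(M^{-1}+\varepsilon^{7/8}\sqrt M)=O(\varepsilon^{7/12})$$

in every moment. Choose $\tilde x\in\mathcal K$ measurably so that $\Phi(\tilde x)$ is nearest to this estimate. Then $\|\tilde x-x\|=O(\varepsilon^{7/12})$ as well. Define

$$\hat{\mathbf p}=\mathbf p_T(\tilde x)+\Lambda(\tilde x)\big(Z_2-\Phi(\tilde x)\big).$$

The terms linear in $\tilde x-x$ cancel, and the quadratic terms are $O(\varepsilon^{7/6})$. The independence of the two white noises and the continuity of $\Lambda$ give

$$\hat{\mathbf p}-\mathbf p_T(x)=\varepsilon\Lambda(x)\big(W+\mathcal N(x)B\big)+o(\varepsilon)$$

in mean square, uniformly on $\mathcal K$. ∎

*Lemma 2*: Let $e,s,w,c,a$ belong to $H^1$ on an interval of length $T'$.

(a) If $T'\ge1$, then $\|s\|+\|w\|=O(\|e\|+\|\dot e+s\|+\|\dot s+iw\|+\|\dot w\|)$.

(b) If $T'\ge1/\delta$ and $\dot w=\mu(\gamma-c)$, then $\|\dot w\|=O(\mu\|\gamma\|+\delta\|w\|+\mu\|\dot c\|/\delta)$.

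(c) Write $\langle\cdot\rangle$ for the mean. Then $\max|a-\langle a\rangle|\le\sqrt{T'}\|\dot a\|$. If the interval consists of whole periods of a bounded function $P$, then

$$\int aP\,dt=T'\langle a\rangle\langle P\rangle+O\big(\sqrt{T'}\,\|\dot a\|\max|P|\big).$$

The constants in (a) and (b) are absolute. That in (c) depends only on the period.

*Proof.* For (a), it suffices to treat lengths between one and two and sum squares. Subtract the solution with zero initial values and the same $\dot e+s$, $\dot s+iw$ and $\dot w$. Its norm is bounded by the norms of those three functions. In what remains, $e$ is a quadratic polynomial, $s=-\dot e$ and $iw=\ddot e$. The equivalence of norms on quadratic polynomials completes the bound.

For (b), it suffices to treat $1/\delta\le T'\le2/\delta$. The weight $\omega=6t(T'-t)/T'^3$ has unit integral and vanishes at both ends. Thus

$$\mu\int\omega c\,dt=\mu\int\omega\gamma\,dt+\int\dot\omega w\,dt,\qquad \Big\|c-\int\omega c\,dt\Big\|\le T'\|\dot c\| .$$

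The Cauchy-Schwarz inequality gives $\mu\|c\|=O(\mu\|\gamma\|+\|w\|/T'+\mu T'\|\dot c\|)$, and (b) follows.

The first statement in (c) is the Cauchy-Schwarz inequality. For the second, integrate by parts against the periodic primitive of $P-\langle P\rangle$ that vanishes at both ends. ∎
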